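\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A sharp stability threshold for a stochastic STDP rule\\ in networks with bounded firing rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
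\tableofcontents

\section*{Abstract}
Spike-timing-dependent plasticity (STDP) can send synaptic weights to infinity. For a stochastic STDP rule with discrete weights and binary neurons, Helson gave a condition on the parameters under which the weights are ergodic in the limit of infinitely slow plasticity. We find the sharp condition of this kind for the class of all networks whose firing rates lie in a given interval $[\alpha_m,\alpha_M]\subset(0,\infty)$, with continuous, positive, decreasing learning windows. It is the sign of a constant $\Gamma$ defined by a Bellman equation for two neurons. If $\Gamma<0$, every network of the class is exponentially ergodic at every speed $\eps\in(0,1]$ of plasticity, and averaging of the weights holds with error $O(\eps)$ uniformly in time. If $\Gamma>0$, some network of the class, not necessarily excitatory, has a weight that grows linearly. The case $\Gamma=0$ is left open. Helson's condition implies $\Gamma<0$, and so does a new explicit condition which, for his biological parameters, tolerates 200 times more potentiation. For large excitatory networks with fixed gain functions we give the exact threshold in closed form.

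\section{Introduction}
Under STDP, a synapse is strengthened or weakened according to the order and the delay of the spikes on its two sides~\cite{BP}. A strong synapse helps to produce the order of spikes that strengthens it further. Most models therefore bound the weights or add a homeostatic mechanism, and a basic question is when the rule is stable on its own~\cite{KGH}.

Helson~\cite{H} (see also~\cite{Hthesis}) studied this question in the stochastic Wilson--Cowan network of~\cite{BCDW}, with discrete weights that jump with a small probability at each spike. He showed that the neurons have a unique invariant measure when the weights are frozen, derived an averaged Markov chain for the weights, and gave an explicit inequality on the parameters for this chain to be positive recurrent. The inequality involves the firing rates only through their bounds $\alpha_m$ and $\alpha_M$. Later work has treated a single synapse~\cite{RV1,RV2}, general averaging principles for jump processes~\cite{KSV}, and a mean-field limit of the model~\cite{HTV}. As far as we know, the inequality has not been improved.

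There are three reasons to return to it. First, it is only sufficient, and it is very restrictive: with the biological parameters of~\cite{H}, the amplitude of potentiation must be 2500 times smaller than that of depression. Second, it concerns the averaged chain and says nothing about a network that learns at a positive speed, although the assumption of slow plasticity is disputed~\cite{HTV}. Third, averaging is known on bounded intervals of slow time, which does not relate the equilibrium of the averaged chain to that of the network.

We address the three points with one idea. A synapse feels the rest of the network only through the firing rates of its two neurons. We hand these two rates to an opponent who chooses them in $[\alpha_m,\alpha_M]$ so as to increase the weight, and we call $\Gamma$ the best long-run drift that the opponent can obtain. If $\Gamma<0$, the value function of this control problem gives a Lyapunov function for every network with rates in $[\alpha_m,\alpha_M]$, at every speed of plasticity. If $\Gamma>0$, we build such a network in which auxiliary neurons play the part of the opponent. This is Theorem~\ref{th:main}, which holds under Assumption~\ref{ass} below. Apart from the case $\Gamma=0$, no better condition can be obtained from the bounds on the rates alone.

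We then give explicit conditions, and check that the condition of~\cite{H} implies $\Gamma<0$ (Theorem~\ref{th:explicit}). The network that imitates the opponent is not purely excitatory, so we also examine excitatory networks. For exponential windows with fixed time constants, and a fixed recovery rate lying between $\alpha_m$ and $\alpha_M$, the largest ratio of potentiation to depression that keeps all of them stable is of order $\alpha_m$. The bound of~\cite{H} is at most of order $(\alpha_m/\alpha_M)^2$. For large excitatory networks with fixed gain functions, we compute the threshold exactly.

\section{The model and its notations}
We study the Markov process $Y_t=(W_t,X_t)$ of~\cite{H}, with $N\ge2$ neurons and $X_t=(S_t,V_t)$, where:
\begin{itemize}
\item[-] $W_t^{ij}\in\{1,2,\dots\}$ is the weight from neuron $i$ to neuron $j\ne i$, in units of the weight increment;
\item[-] $S_t^i\in[0,\infty]$ is the age of neuron $i$, that is, the time since its last spike;
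\item[-] $V_t^i\in\{0,1\}$ tells whether neuron $i$ is at rest or active.
\end{itemize}
We write $E_1$ for the space of weights and $E_2=[0,\infty]^N\times\{0,1\}^N$. Infinite ages are allowed only to make $E_2$ compact. To shorten formulas we put $a=\alpha_m$ and $b=\alpha_M$.

\subsubsection*{Neuron model}
An active neuron returns to rest at rate $\beta>0$. A resting neuron $i$ spikes at rate $\alpha_i(W_t,V_t)$; it then becomes active and its age is reset to $0$.

\subsubsection*{Plasticity rule}
Let $\eps\in(0,1]$ be the speed of plasticity. A spike of neuron $i$ triggers $2(N-1)$ independent trials. For each $j\neq i$, the weight $W^{ji}$ increases by one with probability $\eps p^+(S^j)$, and $W^{ij}$ decreases by one with probability $\eps p^-(S^j)$. A decrease has no effect on a weight equal to $1$. The following is assumed throughout.

\begin{assumption}\label{ass}
The rates satisfy $0<a\le\alpha_i(w,v)\le b<\infty$. The windows $p^\pm:[0,\infty)\to(0,1]$ are continuous and nonincreasing, and $p^\pm(s)<1$ for $s>0$.
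\end{assumption}

We extend $p^\pm$ to $s=\infty$ by continuity. The standard example is
\begin{equation}\label{eq:exp}
p^\pm(s)=A_\pm e^{-s/\tau_\pm},\qquad 0<A_\pm\le1,\quad\tau_\pm>0.
\end{equation}
The \emph{parameters} are $a,b,\beta,p^+,p^-$. A \emph{network} is a choice of $N$ and of functions $\alpha_i$ with values in $[a,b]$. This is the bound on the firing rates in Assumption~3.7 of~\cite{H}. A network is \emph{excitatory} if it has the Wilson--Cowan form used there,
\begin{equation}\label{eq:exc}
\alpha_i(w,v)=\xi_i\Big(\sum_{j\ne i}w^{ji}v^j\Big),\qquad \xi_i:\mathbb R\to[a,b]\ \text{nondecreasing}.
\end{equation}
We call $\xi_i$ the gain function of neuron $i$.

We build the process from independent Poisson marks. Each neuron has \emph{recovery marks} at rate $\beta$, which put it at rest. It also has \emph{firing marks} at rate $b$, with labels uniform on $[0,b]$. A firing mark makes a resting neuron spike if its label is at most the current value of $\alpha_i$. We call the mark \emph{sure} if its label is at most $a$. Let $T_i$ be the time of the first sure mark of neuron $i$ after its first recovery mark. Whatever the rates, neuron $i$ spikes in $(0,T_i]$. The variable $T_i$ is distributed as the sum $T$ of two independent exponential variables of rates $\beta$ and $a$.

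\subsubsection*{Generator of the process}
Let $\partial$, with domain $\cD\subset C(E_2)$, be the generator of the flow that increases all ages at unit speed. For $x=(s,v)$, let $x^i$ be the state just after a spike of $i$, and let $e_i$ be the $i$th unit vector. With the weights frozen at $w$, the neurons have generator
\[
\cB_wh(x)=\partial h(x)+\beta\sum_iv^i[h(s,v-e_i)-h(x)]+\sum_i\alpha_i(w,v)(1-v^i)[h(x^i)-h(x)].
\]
It is a bounded perturbation of $\partial$ and generates a Feller semigroup $P^w_t$ with domain $\cD$. The whole process has semigroup $P_t^\eps$ and generator $\cC_\eps=\cB_w+\eps\cA_\eps$, where
\[
\cA_\eps F(w,x)=\eps^{-1}\sum_i\alpha_i(w,v)(1-v^i)\,\E[F(\tilde w_i,x^i)-F(w,x^i)]
\]
and $\tilde w_i$ is the weight matrix after the trials triggered by $i$. Put
\[
\lambda^+_{ij}(w,x)=\alpha_j(w,v)(1-v^j)p^+(s_i),\qquad
\lambda^-_{ij}(w,x)=\alpha_i(w,v)(1-v^i)p^-(s_j).
\]
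For a function $g$ on $E_1$, let $\nabla^\pm_{ij}g(w)$ be its increment when $w^{ij}$ is replaced by $\max(w^{ij}\pm1,1)$. Let $\osc_wg$ be its oscillation on $\{w':|w'-w|_\infty\le2\}$. At a spike, some trial succeeds with probability $O(\eps)$, and two or more succeed with probability $O(\eps^2)$. Hence
\begin{equation}\label{eq:A}
|\cA_\eps F(w,x)|\le C\sup_{|w'-w|_\infty\le1,\ x'}|F(w',x')|,\qquad
\Big|\cA_\eps g-\sum_{i\ne j,\pm}\lambda^\pm_{ij}\nabla^\pm_{ij}g\Big|\le C\eps\osc_wg.
\end{equation}
Here and below, $C$ and $c$ are positive constants which may change from line to line. They may depend on the parameters and on the network, but not on $\eps$, on time or on the state. For measures, $\|\mu\|=\sup_{|f|\le1}|\mu(f)|$.

\section{Derivation of the weight equation, with an error bound}
\subsection{Invariant measure of the fast process}
Existence and uniqueness in the next statement are Theorem~3.1 of~\cite{H}. We need in addition a rate of convergence that is uniform in $w$.

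\begin{proposition}\label{pr:fast}
The semigroup $P^w_t$ has a unique invariant probability $\pi^w$, and $\|P^w_t(x,\cdot)-\pi^w\|\le Ce^{-ct}$ for all $w$, $x$ and $t$.
\end{proposition}

\begin{proof}
Let $\ell=4N$ and let $G$ be the following event. For $k=1,\dots,2N$, the interval $(2k-1,2k)$ contains a recovery mark followed by a sure mark, both of neuron $k$ modulo $N$, and $[0,\ell]$ contains no other mark. Then $\Prob(G)>0$. On $G$ each neuron spikes exactly twice, and $X_\ell$ is a function of the marks alone. So $P_\ell^w(x,\cdot)\ge\Prob(G)\mu$, where $\mu$ is the law of $X_\ell$ given $G$. This is Doeblin's condition, with a constant independent of $w$.
\end{proof}

Define $r^\pm_{ij}(w)=\pi^w(\lambda^\pm_{ij}(w,\cdot))$. There is $r_0>0$, depending only on the parameters, such that
\begin{equation}\label{eq:r0}
r_0\le r^\pm_{ij}(w)\le b.
\end{equation}
Indeed, if $T_j\le1$ and the last mark of $i$ in $[0,1]$ is a recovery mark, then $\lambda^-_{ij}\ge ap^-(1)$ at time $1$. The argument for $r^+_{ij}$ is symmetric.

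By Proposition~\ref{pr:fast}, the functions $\chi^\pm_{ij}(w,\cdot)=\int_0^\infty P_t^w(\lambda^\pm_{ij}-r^\pm_{ij})\,dt$ belong to $\cD$ and satisfy
\begin{equation}\label{eq:chi}
\cB_w\chi^\pm_{ij}=r^\pm_{ij}-\lambda^\pm_{ij},\qquad|\chi^\pm_{ij}|\le C.
\end{equation}

\subsection{Slow-fast analysis}
The \emph{averaged chain} $\bar W$ of~\cite{H} has generator $\bar\cC=\sum_{i\ne j,\pm}r^\pm_{ij}\nabla^\pm_{ij}$. We write $\bar P_t$ for its semigroup. For a probability $\mu$ on $E_1$, we write $\mu\otimes\pi$ for the measure $\mu(dw)\pi^w(dx)$.

\begin{proposition}\label{pr:avg}
For every initial state $y=(w,x)$, every $\eps\in(0,1]$ and every $t\ge0$,
\[
\|P^\eps_{t/\eps}(y,\cdot)-\bar P_t(w,\cdot)\otimes\pi\|\le C(\eps+e^{-ct/\eps})+C\eps\sup_{|g|\le1}\int_0^t\E_y\osc_{W_{u/\eps}}(\bar P_{t-u}g)\,du .
\]
The term $e^{-ct/\eps}$ can be omitted if only the laws of the weights are compared.
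\end{proposition}

\begin{proof}
It is enough to test against functions $f$ with $|f|\le1$, of finite support in $w$, and with $f(w,\cdot)\in\cD$. Put $g(w)=\pi^w(f(w,\cdot))$, $g_u=\bar P_ug$, and
\[
\chi_u=\sum_{i\ne j,\pm}\chi^\pm_{ij}\nabla^\pm_{ij}g_u,\qquad F_u=g_u+\eps\chi_u+P^w_{u/\eps}(f-g).
\]
We have $\partial_ug_u=\bar\cC g_u$, so \eqref{eq:chi} gives
\[
(\eps^{-1}\cC_\eps-\partial_u)F_u=\Big(\cA_\eps g_u-\sum_{i\ne j,\pm}\lambda^\pm_{ij}\nabla^\pm_{ij}g_u\Big)+\eps(\cA_\eps-\partial_u)\chi_u+\cA_\eps P^w_{u/\eps}(f-g).
\]
By \eqref{eq:A} and \eqref{eq:chi}, the first two terms are bounded by $C\eps\osc_wg_u$. By \eqref{eq:A} and Proposition~\ref{pr:fast}, the third is bounded by $Ce^{-cu/\eps}$, whose integral is $O(\eps)$. Also $F_0=f+O(\eps)$ and $F_t=g_t+O(\eps+e^{-ct/\eps})$. Dynkin's formula for $u\mapsto F_{t-u}(Y_{u/\eps})$ gives the bound. If $f$ depends on $w$ only, then $f=g$ and the exponential terms vanish.
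\end{proof}

In general the last term of the bound is at most $C\eps t$. We shall see that it is $O(\eps)$, uniformly in time, under the conditions of the next section.

\section{Sharp conditions for recurrence and transience}
We use strong forms of recurrence and transience, which cover all speeds of plasticity at once.

\begin{definition}\label{def}
A network is \emph{stable} if there are $\theta,K,C,c>0$ such that the following hold for all $\eps\in(0,1]$, $t\ge0$ and $y=(w,x)$, with $U(w)=\sum_{i\ne j}e^{\theta w^{ij}}$.
\begin{itemize}
\item[(a)] The processes $Y$ and $\bar W$ have unique invariant probabilities $\Pi_\eps$ and $\bar\Pi$, and
\[
\|P^\eps_t(y,\cdot)-\Pi_\eps\|\le Ce^{-c\eps t}U(w),\qquad\|\bar P_t(w,\cdot)-\bar\Pi\|\le Ce^{-ct}U(w).
\]
\item[(b)] For all $i\neq j$, the mean of $e^{\theta w^{ij}}$ under $\Pi_\eps$ and under $\bar\Pi$ is at most $K$.
\item[(c)] $\|P^\eps_{t/\eps}(y,\cdot)-\bar P_t(w,\cdot)\otimes\pi\|\le C(\eps U(w)+e^{-ct/\eps})$. For the laws of the weights alone, the bound is $C\eps U(w)$.
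\end{itemize}
A network is \emph{divergent} if there are $i\ne j$ and $\delta>0$ such that, for all $\eps\in(0,1]$ and all initial states, almost surely
\[
\liminf_{t\to\infty}W_t^{ij}/t\ge\eps\delta,\qquad\liminf_{t\to\infty}\bar W_t^{ij}/t\ge\delta .
\]
\end{definition}

Letting $t\to\infty$ in (c) shows that a stable network satisfies $\|\Pi_\eps-\bar\Pi\otimes\pi\|\le C\eps$.

Consider now a presynaptic neuron $1$ and a postsynaptic neuron $2$, with state $z=(s_1,s_2,v^1,v^2)$ in $Z=[0,\infty]^2\times\{0,1\}^2$. For $\alpha=(\alpha_1,\alpha_2)$, let $\cB^\alpha$ be their generator when they fire at the constant rates $\alpha_1$ and $\alpha_2$. Put
\[
\cH^\alpha h=\cB^\alpha h+\eta^\alpha,\qquad \eta^\alpha(z)=\alpha_2(1-v^2)p^+(s_1)-\alpha_1(1-v^1)p^-(s_2).
\]
Our main result is the following.

\begin{theorem}\label{th:main}
Under Assumption~\ref{ass}, there is a unique real number $\Gamma$ for which the equation
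\begin{equation}\label{eq:bellman}
\max_{\alpha\in[a,b]^2}\cH^\alpha h(z)=\Gamma\qquad\text{for all }z\in Z
\end{equation}
has a solution $h\in\cD$. It equals the supremum of $r^+_{ij}(w)-r^-_{ij}(w)$ over all networks, all $w$ and all $i\ne j$. Moreover:
\begin{itemize}
\item[(i)] if $\Gamma<0$, every network is stable, and $\theta$ and $K$ can be chosen depending only on the parameters, hence independent of $N$;
\item[(ii)] if $\Gamma>0$, there is a divergent network, not necessarily of the form \eqref{eq:exc}.
\end{itemize}
\end{theorem}

We first give a criterion for a single network. We then solve \eqref{eq:bellman}, and finally show that neurons can imitate the optimal control.

\subsection{General conditions for stability and divergence}

\begin{proposition}\label{pr:general}
Let $\delta,L>0$. Suppose that for each $i\ne j$ there is $h_{ij}\in\cD$, independent of $w$, with $|h_{ij}|\le L$ and
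\begin{equation}\label{eq:drift}
\cB_wh_{ij}+\lambda^+_{ij}-\lambda^-_{ij}\le-\delta\qquad\text{on }E_1\times E_2.
\end{equation}
Then the network is stable, with $\theta$ and $K$ depending only on $b,\delta,L$. If instead, for one pair $i\neq j$ and one $h_{ij}\in\cD$, the left side of \eqref{eq:drift} is everywhere at least $\delta$, then the network is divergent.
\end{proposition}

We use Harris' theorem in the form given by Hairer and Mattingly~\cite{HM}. Let $P$ be a Markov kernel and let $\Phi\ge0$ satisfy $P\Phi\le q\Phi+K_1$ with $0<q<1$. Suppose that $P(y,\cdot)\ge c_1\mu_1$ on $\{\Phi\le K_2\}$, for a probability $\mu_1$ and constants $c_1>0$ and $K_2>2K_1/(1-q)$. Then $P$ has a unique invariant probability $\Pi$, and $\|P^n(y,\cdot)-\Pi\|\le C_2e^{-c_2n}(1+\Phi(y))$, where $C_2,c_2>0$ depend only on $q,K_1,K_2,c_1$.

\begin{proof}
\emph{Step 1: a Lyapunov function.} Put
\[
\theta=\min\Big\{1,\ \frac1{2L},\ \frac{\delta}{4b(1+2L)}\Big\},\qquad \Phi_{ij}(w,x)=e^{\theta w^{ij}}\big(1+\theta\eps h_{ij}(x)\big).
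\]
Then $\frac12\le e^{-\theta w^{ij}}\Phi_{ij}\le\frac32$. Since $\Phi_{ij}$ involves only one weight,
\begin{align*}
\eps^{-1}e^{-\theta w^{ij}}\cC_\eps\Phi_{ij}={}&\theta\cB_wh_{ij}+\lambda^+_{ij}(e^\theta-1)\big(1+\theta\eps h_{ij}(x^j)\big)\\
&+\one_{\{w^{ij}>1\}}\lambda^-_{ij}(e^{-\theta}-1)\big(1+\theta\eps h_{ij}(x^i)\big).
\end{align*}
We have $|(e^{\pm\theta}-1)(1+\theta\eps h_{ij})\mp\theta|\le(1+2L)\theta^2$. By \eqref{eq:drift}, the right side is therefore at most $\theta(-\delta/2+b\one_{\{w^{ij}=1\}})$. Hence $\cC_\eps\Phi_{ij}\le-\frac13\eps\theta\delta\,\Phi_{ij}+3\eps\theta b$. The increase of a weight is dominated by a Poisson process of rate $b$, so Dynkin's formula applies and gives
\begin{equation}\label{eq:lyap}
P^\eps_t\Phi_{ij}\le e^{-\eps\theta\delta t/3}\Phi_{ij}+9b/\delta .
\end{equation}
Let $\Phi=\sum_{i\ne j}\Phi_{ij}$. Whenever $\eps t\ge1$, the kernel $P_t^\eps$ satisfies the first hypothesis of Harris' theorem with $q=e^{-\theta\delta/3}$ and $K_1=9bN^2/\delta$. Take $K_2=3K_1/(1-q)$. On $\{\Phi\le K_2\}$ we have $\sum_{i\ne j}(w^{ij}-1)\le m$, for an integer $m\ge1$ independent of $\eps$.

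\emph{Step 2: a minorisation uniform in $\eps$.} Recall $\ell$, $G$ and $\mu$ from the proof of Proposition~\ref{pr:fast}. On $G$, every age used in a trial is at least $1$, so each trial fails with probability at least $1-\max(p^+(1),p^-(1))>0$. The ages used at the last $N$ spikes are at most $\ell$, so each depression trial there succeeds with probability at least $\eps p^-(\ell)$. Consequently, from any state and during a time interval of length $\ell$:
\begin{itemize}
\item[-] no weight changes with probability at least $\max(1-C\eps,c)$, which is at least $e^{-C\eps}$ for a larger $C$;
\item[-] if $w^{ij}>1$, the only change is one decrease of $w^{ij}$ with probability at least $c\eps$;
\item[-] $\Prob(\text{no weight changes},\ X_\ell\in\cdot\,)\ge c\mu$.
\end{itemize}
Start in $\{\Phi\le K_2\}$ and fix a list of $k\le m$ decreases that leads to the matrix $w_*$ whose weights all equal $1$. Let $n=\lceil m/\eps\rceil$. Choose $k$ of the first $n$ intervals of length $\ell$, and ask that the decreases occur in these intervals, one in each, with no other change. Different choices give disjoint events, and $\binom nk\ge\eps^{-k}$. Taking $c\le1$, we get
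\[
\Prob(W_{n\ell}=w_*)\ge\binom nk(c\eps)^ke^{-C\eps n}\ge c^me^{-C(m+1)}.
\]
One more interval gives $P^\eps_{t_\eps}(y,\cdot)\ge c_1\,\delta_{w_*}\otimes\mu$ with $t_\eps=(n+1)\ell$ and $c_1$ independent of $\eps$. Note that $1\le\eps t_\eps\le(m+2)\ell$.

\emph{Step 3: stability.} Harris' theorem applies to $P^\eps_{t_\eps}$ with constants independent of $\eps$. By uniqueness, its invariant probability is invariant for the whole semigroup, and the distance to it is nonincreasing in time. This proves (a) for $Y$. Letting $t\to\infty$ in \eqref{eq:lyap}, after truncation, gives (b) with $K=18b/\delta$.

Integrating \eqref{eq:drift} against $\pi^w$ gives $r^+_{ij}-r^-_{ij}\le-\delta$. So Step~1 applies to $\bar\cC$, with $h_{ij}=0$, $\eps=1$ and $r^\pm_{ij}$ in place of $\lambda^\pm_{ij}$. The averaged chain is irreducible by \eqref{eq:r0} and the sublevel sets of $U$ are finite, so Harris' theorem applies to $\bar P_1$. This proves (a) and (b) for $\bar W$.

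By (a), $\osc_w(\bar P_ug)\le Ce^{-cu}U(w)$ whenever $|g|\le1$. By \eqref{eq:lyap}, $\E_yU(W_t)\le CU(w)$ for all $t$. Proposition~\ref{pr:avg} now gives (c).

\emph{Step 4: divergence.} Under the opposite inequality, $\cC_\eps(w^{ij}+\eps h_{ij})\ge\eps\delta$ and $\bar\cC w^{ij}\ge\delta$. The two associated martingales have bounded jumps occurring at a bounded rate. They are therefore $o(t)$ almost surely, which gives the claim.
\end{proof}

\begin{remark}\label{rk:div}
Suppose that the rates do not depend on $w$ and that $r^+_{12}>r^-_{12}$. Then the network is divergent: take $h_{12}=\chi^+_{12}-\chi^-_{12}$ and use \eqref{eq:chi}.
\end{remark}

\subsection{The optimal condition on parameters}
We solve \eqref{eq:bellman} in a slightly more general form, which will be used again in Section~\ref{sec:large}.

\begin{proposition}\label{pr:bellman}
Let $I\subset[a,b]^2$ be a product of two nonempty compact intervals. There is a unique constant $\Gamma_I$ such that $\max_{\alpha\in I}\cH^\alpha h\equiv\Gamma_I$ for some $h\in\cD$.
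\end{proposition}

\begin{proof}
Let $\Lambda=2(b+\beta)$ and $Mh=\Lambda h+\max_{\alpha\in I}(\cH^\alpha-\partial)h$. The map $M$ is defined on all of $C(Z)$, it preserves order, and $M(h+u)=Mh+\Lambda u$ for constants $u$. So it is $\Lambda$-Lipschitz in the supremum norm. For $\gamma>0$, the map
\[
h\longmapsto\int_0^\infty e^{-(\Lambda+\gamma)t}Mh(s_1+t,s_2+t,v)\,dt
\]
is thus a contraction of $C(Z)$. Its fixed point $h_\gamma$ belongs to $\cD$ and solves
\begin{equation}\label{eq:disc}
\gamma h_\gamma=\max_{\alpha\in I}\cH^\alpha h_\gamma .
\end{equation}

Fix $z,z'\in Z$. Run a pair of neurons $Z_t$ from $z$, with rates $\alpha(t)$ given by a measurable maximiser in \eqref{eq:disc} at the current state. Run a second pair $Z'_t$ from $z'$ with the same marks and the same rate process $\alpha(t)$. Dynkin's formula gives
\[
h_\gamma(z)=\E\int_0^\infty e^{-\gamma t}\eta^{\alpha(t)}(Z_t)\,dt,\qquad
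h_\gamma(z')\ge\E\int_0^\infty e^{-\gamma t}\eta^{\alpha(t)}(Z'_t)\,dt .
\]
The two copies of neuron $k$ have the same activity from its first recovery mark on, and the same age from time $T_k$ on. Since $|\eta^\alpha|\le b$, and since $z$ and $z'$ can be exchanged,
\begin{equation}\label{eq:osc}
|\gamma h_\gamma|\le b,\qquad|h_\gamma(z)-h_\gamma(z')|\le2b\,\E\max(T_1,T_2)\le4b\,\E T.
\end{equation}
If $z$ and $z'$ have the same component $v$, the activities agree at all times, and we obtain
\[
|h_\gamma(z)-h_\gamma(z')|\le4b\,\E T\ \sup_{t\ge0,\,k,\,\pm}|p^\pm(s_k+t)-p^\pm(s_k'+t)| .
\]
The windows are uniformly continuous functions of $e^{-s}$, so the family $(h_\gamma)$ is equicontinuous.

Fix $z_0\in Z$. By the Arzel\`a--Ascoli theorem and \eqref{eq:osc}, along a sequence $\gamma\to0$ the function $h_\gamma-h_\gamma(z_0)$ converges uniformly to some $h$, and $\gamma h_\gamma$ converges uniformly to a constant $\Gamma_I$. By \eqref{eq:disc}, $\partial h_\gamma$ also converges uniformly. As $\partial$ is closed, $h$ belongs to $\cD$ and solves the equation.

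Finally, let $g\in\cD$. At a maximum point of $h-g$ we have $\cH^\alpha h\le\cH^\alpha g$ for all $\alpha$, and the reverse holds at a minimum point. Therefore
\begin{equation}\label{eq:cert}
\min_z\max_{\alpha\in I}\cH^\alpha g(z)\le\Gamma_I\le\max_z\max_{\alpha\in I}\cH^\alpha g(z),
\end{equation}
which proves uniqueness.
\end{proof}

\begin{remark}
By \eqref{eq:osc} and \eqref{eq:cert}, $|\Gamma-\gamma h_\gamma(z)|\le4b\gamma(1/a+1/\beta)$ for every $z$. So $\Gamma$ can be approximated, with an explicit error, by iterating a contraction on functions of two ages. No invariant measure of a large network is needed.
\end{remark}

The optimal rates in \eqref{eq:bellman} depend on the ages, whereas the rates of a network cannot. The next proposition removes this obstacle: the ages can be stored in the activity of other neurons.

\begin{proposition}\label{pr:clock}
Let $a<b$ and $\delta>0$. One can add finitely many neurons to neurons $1$ and $2$, with rates in $[a,b]$ depending on $v$ only, and find functions $\hat y^1(v),\hat y^2(v)\in[0,1]$ with the following property. For every choice of rates $\alpha_1(v),\alpha_2(v)\in[a,b]$, the invariant probability $\pi$ of the neurons satisfies
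\[
\int|\hat y^k(v)-e^{-s_k}|\,\pi(ds,dv)\le\delta,\qquad k=1,2.
\]
\end{proposition}

\begin{proof}
We make the construction separately for $k=1$ and $k=2$. Write $V=V^k_t$ and $y=e^{-S^k_t}$. For a bounded process $f_t$, put $\langle f\rangle=\limsup_{t\to\infty}t^{-1}\int_0^t\E f_u\,du$. All bounds below are uniform in $\alpha_1$ and $\alpha_2$.

\emph{Step 1: a filter that follows $y$.} For $\kappa\ge1$, consider the equations
\begin{equation}\label{eq:filter}
\dot y_1=\kappa(1-V)(1-y_1)-Vy_1,\qquad\dot y_2=\kappa V(y_1-y_2)-(1-V)y_2,
\end{equation}
started in the square $[0,1]^2$, which they leave invariant. The variable $y_1$ is recharged during rest, and $y_2$ copies it during activity. Put
\[
u_1=|y_1-(1-V)-Vy|,\qquad u_2=|y_2-y| .
\]
The error $u_1$ does not jump at spikes, and jumps by at most $1$ at returns to rest. It decays exponentially, at rate $\kappa$ when $V=0$ and at rate $1$ when $V=1$. Comparing the total increase and the total decrease of the bounded processes $u_1$ and $Vu_1$, we get
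\[
\kappa\langle(1-V)u_1\rangle\le\beta,\qquad\langle Vu_1\rangle\le b\langle(1-V)u_1\rangle .
\]
The error $u_2$ jumps only at spikes, by at most $1$. It satisfies $\dot u_2\le-\kappa u_2+\kappa u_1+1$ when $V=1$, and $\dot u_2=-u_2$ when $V=0$. The same comparison for $u_2$ and $(1-V)u_2$ gives
\[
\kappa\langle Vu_2\rangle\le\kappa\langle Vu_1\rangle+1+b,\qquad\langle(1-V)u_2\rangle\le\beta\langle Vu_2\rangle .
\]
Together, these inequalities give $\langle u_2\rangle\le(1+\beta)(1+b+b\beta)/\kappa$. Fix $\kappa$ so that this is at most $\delta/2$.

\emph{Step 2: two pools of neurons that follow the filter.} Write \eqref{eq:filter} as $\dot y_l=f_l(y_1,y_2,V)$, where $f_l$ is affine in $(y_1,y_2)\in\mathbb R^2$. Take two pools of $n$ neurons each, and let $m_l$ be the fraction of active neurons in pool $l$. Fix $m_0$ strictly between $a/(a+\beta)$ and $b/(b+\beta)$. For a small $\zeta>0$, put $\tilde y_l=(m_l-m_0)/\zeta$. Each resting neuron of pool $l$ fires at the rate in $[a,b]$ closest to
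\[
\frac{\beta m_l+\zeta f_l(\tilde y_1,\tilde y_2,V)}{1-m_l}.
\]
The drift of $m_l$ is then
\[
D_l(m_1,m_2,V)=\operatorname{median}\big\{a-(a+\beta)m_l,\ \ \zeta f_l(\tilde y_1,\tilde y_2,V),\ \ b-(b+\beta)m_l\big\}.
\]
At $m_l=m_0$ the first entry is negative and the third is positive. So we can fix $\zeta$ so small that $m_0+\zeta<1$ and $D_l=\zeta f_l$ whenever $(\tilde y_1,\tilde y_2)\in[0,1]^2$. Then $m^*_l=m_0+\zeta y_l$ solves $\dot m_l^*=D_l(m^*_1,m_2^*,V)$.

Let $c_0=\min(1,a+\beta)$. Each of the three entries has slope at most $-c_0$ in $m_l$, and hence so has their median. Moreover $D_1$ does not depend on $m_2$, and $D_2$ is $\kappa$-Lipschitz in $m_1$. The process $m_l$ makes jumps of size $1/n$ at a rate at most $(b+\beta)n$. Therefore $\Delta_l(t)=\E(m_l-m^*_l)^2$ satisfies
\[
\Delta_1'\le-2c_0\Delta_1+\frac{b+\beta}n,\qquad\Delta_2'\le-c_0\Delta_2+\frac{\kappa^2}{c_0}\Delta_1+\frac{b+\beta}n .
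\]
It follows that $\langle|\tilde y_2-y_2|\rangle\le\delta/2$ for $n$ large enough. Let $\hat y^k$ be the point of $[0,1]$ closest to $\tilde y_2$. Then $\langle|\hat y^k-y|\rangle\le\delta$, and by Proposition~\ref{pr:fast} this time average is the integral in the statement.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Proposition~\ref{pr:bellman} with $I=[a,b]^2$ provides $\Gamma$ and $h$. In an arbitrary network, put $h_{ij}(x)=h(s_i,s_j,v^i,v^j)$. Then
\begin{equation}\label{eq:key}
\cB_wh_{ij}+\lambda^+_{ij}-\lambda^-_{ij}=\cH^{(\alpha_i(w,v),\alpha_j(w,v))}h(s_i,s_j,v^i,v^j)\le\Gamma .
\end{equation}
Proposition~\ref{pr:general} gives (i), because $h$ and $\Gamma$ depend only on the parameters. Integrating \eqref{eq:key} against $\pi^w$ gives $r^+_{ij}-r^-_{ij}\le\Gamma$.

It remains to find, for each $\delta>0$, a network with rates independent of $w$ such that $r_{12}^+-r_{12}^-\ge\Gamma-2\delta$. This identifies the supremum, and it gives (ii) by Remark~\ref{rk:div}. If $a=b$, then \eqref{eq:key} is an equality and any network will do.

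Let $a<b$. The function $(\alpha,z)\mapsto\cH^\alpha h(z)$ is continuous on a compact set. So there is $C_\delta>0$ such that, for all $\alpha$ and all $z,z'$ with the same component $v$,
\[
|\cH^\alpha h(z)-\cH^\alpha h(z')|\le\delta+C_\delta\sum_{k=1,2}|e^{-s_k}-e^{-s'_k}| .
\]
Apply Proposition~\ref{pr:clock} with precision $\delta/(2C_\delta)$, and put $\hat z(v)=(-\log\hat y^1(v),-\log\hat y^2(v),v^1,v^2)$. Give neurons $1$ and $2$ rates $\alpha(v)\in[a,b]^2$ that maximise $\cH^\alpha h(\hat z(v))$. The maximum is $\Gamma$, so
\[
\cH^{\alpha(v)}h(s_1,s_2,v^1,v^2)\ge\Gamma-\delta-C_\delta\sum_{k=1,2}|\hat y^k(v)-e^{-s_k}| .
\]
Integrating against $\pi$ and using the equality in \eqref{eq:key}, we get $r^+_{12}-r^-_{12}\ge\Gamma-2\delta$.
\end{proof}

\subsection{Simple conditions on parameters}
Let $\bar F_\alpha(t)$ be the probability that the sum of two independent exponential variables of rates $\alpha$ and $\beta$ exceeds $t$. Put
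\[
\nu(\alpha)=\frac{\alpha\beta}{\alpha+\beta},\qquad\varphi^\pm(\alpha)=\int_0^\infty p^\pm(t)\bar F_\alpha(t)\,dt .
\]
The spikes of a neuron with constant rate $\alpha$ form a renewal process of intensity $\nu(\alpha)$, and its stationary age has density $\nu(\alpha)\bar F_\alpha$. Define
\[
R=\frac{p^+(0)+\nu(b)\int_0^\infty p^+(t)\bar F_a(t)\big(1-e^{-(b+\beta)t}\big)\,dt}{\E\,p^-(T)},\qquad
H=\frac{b^2\varphi^+(b)}{a^2\varphi^-(a)} .
\]
For the windows \eqref{eq:exp},
\[
\varphi^\pm(\alpha)=\frac{A_\pm\tau_\pm(1+\alpha\tau_\pm+\beta\tau_\pm)}{(1+\alpha\tau_\pm)(1+\beta\tau_\pm)},
\]
and $H<1$ is exactly the condition of~\cite[Section~4.2]{H}.

\begin{theorem}\label{th:explicit}
In every network, $r^+_{ij}(w)\le\min(R,H)\,r^-_{ij}(w)$. Consequently, if $R<1$ or $H<1$, then $\Gamma<0$ and every network is stable.
\end{theorem}

Both bounds come from one family of test functions. Fix $c_1,c_2\in[a,b]$ and put
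\[
k_0(t)=e^{-c_1t},\quad k_1(t)=\bar F_{c_1}(t),\quad q_1(t)=\frac{\beta(1-e^{-(c_2+\beta)t})}{c_2+\beta},\quad q_0(t)=q_1(t)+e^{-(c_2+\beta)t},
\]
\[
g(s_1,v^1,v^2)=c_2\int_0^\infty p^+(s_1+t)\,k_{v^1}(t)\,q_{v^2}(t)\,dt,\qquad d_v=g(0,1,v).
\]
Thus $g$ is the mean potentiation collected before the next spike of neuron $1$, when neurons $1$ and $2$ have constant rates $c_1$ and $c_2$.

\begin{proposition}\label{pr:g}
We have $0\le g\le d_{v^2}$, $d_1\le d_0$ and $\beta d_0+c_2d_1=\beta c_2\varphi^+(c_1)$. In every network,
\begin{equation}\label{eq:g}
\cB_wg+\lambda^+_{12}=(1-v^1)\big[\alpha_1d_{v^2}+(c_1-\alpha_1)g\big]+(\alpha_2-c_2)(1-v^2)\,\psi,
\end{equation}
where $\psi=p^+(s_1)+g(s_1,v^1,1)-g(s_1,v^1,0)\ge0$.
\end{proposition}

\begin{proof}
The first assertions follow from the monotonicity of $p^+$ and from $k_0\le k_1$, $q_1\le q_0$ and $\beta q_0+c_2q_1=\beta$. Next, $g(s_1,v^1,0)-g(s_1,v^1,1)\le p^+(s_1)c_2/(c_2+\beta)$, so $\psi\ge0$. Finally, we have
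\[
k_0'=-c_1k_0,\qquad k_1'=\beta(k_0-k_1),\qquad q_0'=c_2(q_1-q_0),\qquad q_1'=\beta(q_0-q_1).
\]
An integration by parts then shows that $g\in\cD$, and that $\partial g$ and the recovery terms of $\cB_wg$ add up to $c_1(1-v^1)g-c_2(1-v^2)\psi$. The spiking terms and $\lambda^+_{12}$ add up to $\alpha_1(1-v^1)(d_{v^2}-g)+\alpha_2(1-v^2)\psi$. The total is \eqref{eq:g}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:explicit}]
The second assertion follows from the first, from \eqref{eq:r0} and from Theorem~\ref{th:main}. The bound by $H$ is proved in Annex~\ref{annex}. We prove here the bound by $R$, for $(i,j)=(1,2)$.

Freeze the weights at $w$ and start the neurons from $\pi^w$. Let $\sigma'_0$ be the first spike of neuron $1$. For $n\ge1$, let $\sigma_n$ be the first spike of neuron $2$ after $\sigma'_{n-1}$, and let $\sigma'_n$ be the first spike of neuron $1$ after $\sigma_n$. Write $\E_n$ for the conditional expectation given the past at $\sigma_n$, and let $n(t)=\#\{n:\sigma_n\le t\}$.

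The difference $\sigma'_n-\sigma_n$ is bounded by a copy of $T$ that is independent of the past at $\sigma_n$. Since $S^2_{\sigma_n'}\le\sigma'_n-\sigma_n$, we get $\E_np^-(S^2_{\sigma'_n})\ge\E p^-(T)$. The sum of $p^-(S^2)$ over the spikes of neuron $1$ in $[0,t]$ has mean $tr^-_{12}$, and $\sigma_n'\le t$ for all $n<n(t)$. Hence
\[
t\,r^-_{12}\ge\E p^-(T)\ \E n(t)-1 .
\]

Now take $(c_1,c_2)=(a,b)$ in \eqref{eq:g}. It gives $\cB_wg+\lambda^+_{12}\le\alpha_1(1-v^1)d_{v^2}$. The only spike of neuron $1$ in $(\sigma_n,\sigma'_n]$ is $\sigma'_n$, and at that time $g=d_{V^2}$. So the integral of the right side over this interval has conditional mean $\E_ng(X_{\sigma'_n})$. Dynkin's formula then yields
\[
\E_n\int_{\sigma_n}^{\sigma'_n}\lambda^+_{12}\,dt\le g(X_{\sigma_n})\le d_1 .
\]
The spike at $\sigma_n$ itself contributes at most $p^+(0)$ to the sum of $p^+(S^1)$ over the spikes of neuron $2$. Every spike of neuron $2$ after $\sigma_0'$ lies in some interval $[\sigma_n,\sigma'_n)$. Hence
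\[
t\,r^+_{12}\le b\,\E T+(p^+(0)+d_1)\,\E n(t).
\]
The factor $p^+(0)+d_1$ is the numerator of $R$. We conclude by letting $t\to\infty$.
\end{proof}

\section{Applications to excitatory networks}
\subsection{The order of the threshold}

\begin{proposition}\label{pr:order}
Take the windows \eqref{eq:exp}. Every network is stable, whatever the value of $b$, if
\begin{equation}\label{eq:simple}
\frac{A_+}{A_-}<\frac1{1+\beta\tau_+}\cdot\frac{a\tau_-}{1+a\tau_-}\cdot\frac{\beta\tau_-}{1+\beta\tau_-}.
\end{equation}
If $a\le\beta\le b$, there is a divergent excitatory network of two neurons as soon as
\begin{equation}\label{eq:unstable}
\frac{A_+}{A_-}>5a\tau_-\Big(2+\frac1{\beta\tau_+}\Big).
\end{equation}
\end{proposition}

When $a\le\beta\le b$, the ratio of these two bounds is at most a constant that depends only on $\beta\tau_+$ and $\beta\tau_-$. For fixed $\beta$ and $\tau_\pm$, the threshold for the stability of all excitatory networks is therefore of order $a$, uniformly in $b$. By contrast, $H<1$ forces $A_+/A_-<(a/b)^2(1+\beta\tau_+)\tau_-/\tau_+$.

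\begin{proof}
The numerator of $R$ is at most $A_+(1+\beta\tau_+)$. Its denominator is $A_-$ times the last two factors in \eqref{eq:simple}. So \eqref{eq:simple} implies $R<1$.

For the second part, take $N=2$, $\xi_1\equiv a$, and a gain $\xi_2$ equal to $a$ at $0$ and to $b$ on $[1,\infty)$. The rates do not depend on $w$. At equilibrium, put
\[
P_{uv}=\Prob(V=(u,v)),\quad M^+_{uv}=\E[e^{-S^1/\tau_+};V=(u,v)],\quad M^-_{uv}=\E[e^{-S^2/\tau_-};V=(u,v)].
\]
Then $r^+_{12}=A_+(aM^+_{00}+bM^+_{10})$ and $r^-_{12}=A_-a(M^-_{00}+M^-_{01})$. Invariance gives
\begin{equation}\label{eq:system}
\begin{aligned}
(\tau_+^{-1}+2a)M^+_{00}&=\beta(M^+_{10}+M^+_{01}),&(\tau_-^{-1}+2a)M^-_{00}&=\beta(M^-_{10}+M^-_{01}),\\
(\tau_+^{-1}+\beta+b)M^+_{10}&=aP_{00}+\beta M^+_{11},&(\tau_-^{-1}+\beta+b)M^-_{10}&=aM^-_{00}+\beta M^-_{11},\\
(\tau_+^{-1}+\beta+a)M^+_{01}&=aM^+_{00}+\beta M^+_{11},&(\tau_-^{-1}+\beta+a)M^-_{01}&=aP_{00}+\beta M^-_{11},\\
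(\tau_+^{-1}+2\beta)M^+_{11}&=bM^+_{10}+aP_{01},&(\tau_-^{-1}+2\beta)M^-_{11}&=aM^-_{01}+bP_{10}.
\end{aligned}
\end{equation}
The balance equation of $V$ at $00$ gives $\beta P_{01}\le2aP_{00}$. Those at $01$ and $11$ give $bP_{10}\le2\beta P_{11}-aP_{01}=(a+2\beta)P_{01}-2aP_{00}$. Since $a\le\beta$, it follows that $bP_{10}\le4aP_{00}$. Adding the four equations on the right of \eqref{eq:system}, we get
\[
\sum_{u,v} M^-_{uv}\le\tau_-(aP_{00}+bP_{10})\le5a\tau_-P_{00},\qquad\text{so}\qquad r^-_{12}\le5A_-a^2\tau_-P_{00}.
\]
The second equation on the left and $b\ge\beta$ give
\[
r^+_{12}\ge\frac{A_+ab\,P_{00}}{\tau_+^{-1}+\beta+b}\ge\frac{A_+aP_{00}}{2+1/(\beta\tau_+)} .
\]
So \eqref{eq:unstable} implies $r^+_{12}>r^-_{12}$, and Remark~\ref{rk:div} applies.
\end{proof}

\subsection{Large networks}\label{sec:large}
When the gains are fixed and $N$ is large, every neuron is close to saturation most of the time. This gives a threshold for each individual network.

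\begin{theorem}\label{th:large}
Fix the parameters and a finite set $\Xi$ of nondecreasing functions $\mathbb R\to[a,b]$. There is $N_0$ with the following property. Consider an excitatory network with $N\ge N_0$ neurons and gains in $\Xi$, and put
\[
b_i=\lim_{u\to\infty}\xi_i(u),\qquad Q=\max_{i\ne j}\frac{\varphi^+(b_i)}{\varphi^-(b_j)} .
\]
The network is stable if $Q<1$ and divergent if $Q>1$.
\end{theorem}

\begin{proof}
Fix $i\ne j$, and let $h$ and $D=\Gamma_I$ be given by Proposition~\ref{pr:bellman} for $I=\{(b_i,b_j)\}$. Integrating the equation against the invariant law of two independent neurons gives
\[
D=\nu(b_i)\nu(b_j)\big(\varphi^+(b_i)-\varphi^-(b_j)\big).
\]
Suppose that $D\ne0$. Let $h_{ij}(x)=h(s_i,s_j,v^i,v^j)$, and let $n=\sum_kv^k$ be the number of active neurons. All weights are at least $1$, so $\xi_k(n)\le\alpha_k\le b_k$ whenever $v^k=0$. By the equality in \eqref{eq:key},
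\[
|\cB_wh_{ij}+\lambda^+_{ij}-\lambda^-_{ij}-D|\le(2\sup|h|+1)\sum_{k\in\{i,j\}}(b_k-\xi_k(n))\le\frac{|D|}4+Le^{-n},
\]
for a constant $L$ that does not depend on $N$. On the other hand,
\[
\cB_we^{-n}\le e^{-n}\Big(-\frac a2(N-n)+2\beta n\Big)\le-\frac{aN}2e^{-n}+a+2\beta .
\]
Hence, for $N$ large, $f=2Le^{-n}/(aN)$ satisfies $\cB_wf\le-Le^{-n}+|D|/4$.

If $D<0$, the function $h_{ij}+f$ satisfies \eqref{eq:drift} with $\delta=|D|/2$. If $D>0$, the function $h_{ij}-f$ satisfies the opposite inequality of Proposition~\ref{pr:general} with $\delta=D/2$. There are finitely many pairs of gains, so one $N_0$ works for all of them. Now $Q<1$ means that $D<0$ for all pairs, and $Q>1$ means that $D>0$ for some pair. Proposition~\ref{pr:general} concludes the proof.
\end{proof}

\subsection{Biological parameters}
The main example of~\cite[Section~5]{H} has $a=0.01$, $b=1$, $\beta=0.1$, $\tau_+=17$ and $\tau_-=34$, with time in milliseconds. For these values,
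\[
H\approx2521\,\frac{A_+}{A_-},\qquad R\approx\frac{2.3257\,A_+}{0.19607\,A_-},\qquad\frac{\varphi^+(b)}{\varphi^-(b)}\approx\frac{6.891\,A_+}{8.478\,A_-}.
\]
In the two-neuron network of Proposition~\ref{pr:order}, the vector $(P_{00},P_{10},P_{01},P_{11})$ is proportional to $(110,2,20,11)$. Solving \eqref{eq:system} gives $r^+_{12}\approx0.014537\,A_+P_{00}$ and $r^-_{12}\approx0.004218\,A_-P_{00}$. We obtain the following ranges.

\begin{center}
\begin{tabular}{lll}
\hline
$A_+/A_-$&Conclusion&Source\\
\hline
$\le0.00039$&the averaged chain is positive recurrent&\cite{H}\\
$\le0.084$&every network is stable&Theorem~\ref{th:explicit}\\
$\ge0.291$&an excitatory pair of neurons is divergent&\eqref{eq:system}, Remark~\ref{rk:div}\\
$\le1.23$&large excitatory networks are stable&Theorem~\ref{th:large}\\
$\ge1.24$&large excitatory networks are divergent&Theorem~\ref{th:large}\\
\hline
\end{tabular}
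\end{center}

The last two lines assume fixed gains with $b_i=1$ for all $i$. The condition $R<1$ enlarges the range of~\cite{H} by a factor of more than $200$, and no condition valid for all excitatory networks can gain a further factor of $3.5$.

\section{Discussion}
\subsubsection*{Mathematical results}
The sign of $\Gamma$ decides whether the rule is stable in all networks with rates in $[\alpha_m,\alpha_M]$, and the answer is the same for every speed of plasticity. When $\Gamma<0$, the stationary weights have exponential tails uniformly in $\eps$ and $N$. By a union bound, the largest of them is $O(\log N)$ with high probability.

\subsubsection*{Limitations and future work}
We do not treat the critical cases $\Gamma=0$ and $Q=1$, and we have no closed form for $\Gamma$ in general. We have not found the exact threshold for the class of all excitatory networks. Proposition~\ref{pr:order} locates it only up to a factor depending on $\beta\tau_\pm$, for exponential windows and $a\le\beta\le b$. Theorem~\ref{th:large} uses the unscaled input \eqref{eq:exc} and does not apply to the scaling by $1/N$ of~\cite{HTV}. Finally, the constants $C$ and $c$ of Definition~\ref{def} depend on the network, and in particular on $N$.

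\subsubsection*{Relation to previous work}
The model, the averaged chain, and the criterion of a uniformly negative drift $r^+_{ij}-r^-_{ij}$ for its positive recurrence are due to Helson~\cite{H}. So is the computation of the rates from Laplace transforms, which we used in \eqref{eq:system}. His averaging result rests on~\cite{Kurtz92}, and a general averaging principle for jump processes is proved in~\cite{KSV}. Ergodicity of a spiking network with STDP was obtained in~\cite{BDG} when the weights take finitely many values, so that divergence cannot occur. Robert and Vignoud~\cite{RV1,RV2} study averaging and the long-time behaviour of a single synapse.

The general tools are classical. Proposition~\ref{pr:bellman} follows the vanishing discount method of ergodic control~\cite{ABFGM,CD}. The correctors of Propositions~\ref{pr:avg} and~\ref{pr:general} are perturbed test functions~\cite{Kushner}. Combining a Poisson equation with the decay of the averaged semigroup to get a bound uniform in time is the approach taken in~\cite{CDGOS} for diffusions. Step~2 of Proposition~\ref{pr:clock} is a law of large numbers in the spirit of~\cite{Kurtz70}. To our knowledge, the reduction of the stability question to \eqref{eq:bellman}, the realisation of the optimal control by neurons, and the thresholds that follow are new.

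\appendix
\section*{Annex}
\section{The bound by $H$}\label{annex}
We prove that $r^+_{12}\le Hr^-_{12}$ in every network. The derivation in~\cite{H} factorises a joint probability for two neurons that need not be independent, so we give a separate proof.

Fix $w$ and work under $\pi^w$. Put
\[
P_{uv}=\Prob(V^1=u,V^2=v),\quad f_v=\E[\alpha_1;V^1=0,V^2=v],\quad g_u=\E[\alpha_2;V^1=u,V^2=0].
\]
We divide these quantities, as well as $r^\pm=r^\pm_{12}$, by $P_{00}$, and keep the same names. Let $u_1=\beta P_{10}$ and $u_2=\beta P_{01}$. The bounds on the rates give
\[
a\le f_0,g_0\le b,\qquad\beta g_1\le bu_1,\qquad\beta f_1\ge au_2 .
\]
The balance equations for $(V^1,V^2)$ at $00$, $10$ and $11$ show that
\begin{equation}\label{eq:J}
J:=f_0-u_1=u_2-g_0=\tfrac12(g_1-f_1),\qquad\text{and so}\qquad2\beta J\le bu_1-au_2 .
\end{equation}
Put $H_+=b^2\varphi^+(b)$ and $H_-=a^2\varphi^-(a)$. We must show that $r^+/H_+\le r^-/H_-$.

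\subsubsection*{Step 1: bounds from Proposition~\ref{pr:g}}
We integrate \eqref{eq:g} against $\pi^w$. We also use its mirror image, in which the two neurons are exchanged and $p^+$ is replaced by $p^-$.

With $(c_1,c_2)=(b,b)$, the right side of \eqref{eq:g} is at most $b(1-v^1)d_{v^2}$. So
\[
r^+\le b(d_0+d_1P_{01})=H_++\frac{bd_1}\beta(u_2-b),\qquad0\le\frac{bd_1}\beta\le\frac{H_+}{\beta+b},
\]
where the last bound comes from $d_1\le d_0$. With $(c_1,c_2)=(a,a)$, the mirror image gives in the same way
\[
r^-\ge H_-+\frac{ad_1}\beta(u_1-a),\qquad 0\le\frac{ad_1}\beta\le\frac{H_-}{\beta+a}.
\]
Therefore
\begin{equation}\label{eq:A1}
\frac{r^+}{H_+}\le\max\Big\{1,\frac{\beta+u_2}{\beta+b}\Big\},\qquad\frac{r^-}{H_-}\ge\min\Big\{1,\frac{\beta+u_1}{\beta+a}\Big\}.
\end{equation}

Suppose now that $J\ge0$. Then $\beta f_1\le\beta g_1\le bu_1\le bf_0$ and $\beta g_1\ge\beta f_1\ge au_2\ge ag_0$. With $(c_1,c_2)=(a,b)$ we get $r^+\le d_0f_0+d_1f_1\le b\varphi^+(a)f_0$. With $(c_1,c_2)=(b,a)$, the mirror image gives $r^-\ge d_0g_0+d_1g_1\ge a\varphi^-(b)g_0$.

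The function $\nu(\alpha)\bar F_\alpha$ is the density of an exponential variable of rate $\beta$ to which one adds, with probability $\beta/(\alpha+\beta)$, an independent exponential variable of rate $\alpha$. This can be checked on Laplace transforms. This law decreases stochastically in $\alpha$, so $\nu(a)\varphi^\pm(a)\le\nu(b)\varphi^\pm(b)$. Hence, if $J\ge0$,
\begin{equation}\label{eq:A2}
\frac{r^+}{H_+}\le\frac{f_0}a\cdot\frac{\beta+a}{\beta+b},\qquad\frac{r^-}{H_-}\ge\frac{g_0}b\cdot\frac{\beta+b}{\beta+a}.
\end{equation}

\subsubsection*{Step 2: three cases}
If $u_1\ge a$ and $u_2\le b$, then \eqref{eq:A1} gives $r^+/H_+\le1\le r^-/H_-$.

If $u_1<a$, then $J=f_0-u_1>0$. Since $u_2\ge a+J$, \eqref{eq:J} gives $(2\beta+a)J\le bu_1-a^2\le(b-a)u_1$. So $f_0=u_1+J\le u_1(\beta+b)/(\beta+a)$. By \eqref{eq:A2} and \eqref{eq:A1},
\[
\frac{r^+}{H_+}\le\frac{u_1}a\le\frac{\beta+u_1}{\beta+a}\le\frac{r^-}{H_-}.
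\]

If $u_2>b$, then $J=u_2-g_0>0$. Since $u_1\le b-J$, \eqref{eq:J} gives $(2\beta+b)J\le b^2-au_2\le(b-a)u_2$. So $g_0=u_2-J\ge u_2(\beta+a)/(\beta+b)$. By \eqref{eq:A2} and \eqref{eq:A1},
\[
\frac{r^-}{H_-}\ge\frac{u_2}b\ge\frac{\beta+u_2}{\beta+b}\ge\frac{r^+}{H_+}.
\]
These cases cover all possibilities, which completes the proof of Theorem~\ref{th:explicit}.\qed

\end{document}
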